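\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tP}{\widetilde{\mathsf{P}}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\SD}{\mathrm{SD}}

\title{Simulating Multi-Server Differential Privacy\\on a Fixed Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lower bounds of Cheu and Yan for non-interactive multi-server differential privacy rest on one theorem: on i.i.d.\ data, every such protocol can be simulated by an online algorithm whose memory is differentially private. We give a short, self-contained proof. Our simulator spends a fixed number of samples on each user, and both its accuracy and its privacy follow from a one-line recurrence. It needs no intermediate simulators, no tail bound, and no imported conversion from approximate to pure privacy. The parameters improve as well, and under pure privacy the simulation is exact.
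\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} can be enforced by a trusted analyst, as in the central model, or by each user separately, as in the local model. The second option removes the need for trust but can cost exponentially many more samples \cite{KLNRS08}. Multi-server protocols lie between the two \cite{Steinke20}. Each user spreads messages over several servers, and privacy must survive the corruption of some of them.

Cheu and Yan \cite{CY22} showed that an exponential cost remains if the protocol is non-interactive and the adversary is computationally unbounded. Their main theorem turns any such protocol into an \emph{internally private} online algorithm, for which strong lower bounds were known \cite{AJM20,CU21,Cheu21}. The transformation runs a rejection sampler for each user until it succeeds. One must then control the total waiting time, as well as what a run of rejections reveals. Can the open-ended waiting be avoided?

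\subsection{Our Results \& Techniques}

It can, and the resulting proof is considerably shorter. The formal statement is Theorem \ref{thm:main}.

\begin{thm}[Informal]
A non-interactive $k$-server protocol for $n$ users that is $(\eps,\delta)$-private against $\lceil k/2\rceil$ servers can be simulated on i.i.d.\ data, within statistical distance $n\delta$, by a $(6\eps,5e^{5\eps}\delta)$-internally private algorithm that reads $O(e^{2\eps}n)$ samples.
\end{thm}

We keep the outer frame of \cite{CY22}. It suffices to treat two servers, to which a user sends messages $y$ and $w$. The pair $(y,w)$ may reveal the user's datum. So the simulator first generates every $y$ and runs server 1, and then uses fresh samples to replace each $y$ by a matching $w$. If $p_x(y)$ is the probability of sending $y$ on input $x$, Bayes' rule says that the fresh sample $x$ should be selected with weight $p_x(y)$.

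The new ingredient is a way to make this selection in a fixed number of trials. Suppose $\delta=0$. Privacy lets us write
\[
p_x(y)=b(y)\,\bigl(2+Lf_x(y)\bigr),\qquad 0<f_x(y)\le 1/2,
\]
with $L=O(e^{2\eps})$ and $b$ independent of $x$. Measure the probability of $y$ in units of $b(y)$. When the simulator generates $y$ from a sample $u$, it attaches a random \emph{delay} that splits this probability into pieces $1,f_u,\dots,f_u,1$. The first unit starts rejection sampling at once, accepting a fresh $x$ with probability $f_x$. One piece $f_u$ joins after each of $L$ trials, and the last unit is held in reserve.

On average, a trial removes $\E f_x$ from the active unit and the next piece restores $\E f_u$. These amounts are unknown, but they are \emph{equal}. So every trial faces exactly one unit, and the $L$ trials select $x$ with weight $Lf_x$. Two units remain, and they accept one more sample unconditionally. The total weight is $2+Lf_x$, as required.

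On a worst-case stream, the active mass is a convex combination of $1$ and ratios $f_u/f_x$, so it stays within a factor $e^{O(\eps)}$ of one unit. This lets us compare the simulator's memory directly with the view of server 2.

\subsection{Related Work}

The closest work is \cite{CY22}, and we know of no other proof of its main theorem. From it we take the two phases, the erasure of $y$ once $w$ is drawn, and the merging of $k$ servers into two. Table \ref{tab:compare} compares the two arguments. Our comments on the details of that proof refer to the arXiv version of August 2022. Its privacy analysis overlooks the bias that rejections put on $y$; Appendix \ref{apdx:example} gives an example. The proof below does not depend on that analysis.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Cheu and Yan \cite{CY22} & \textbf{This Work}\\ \hline
Internal privacy & $(7\eps,O(e^{5\eps}\delta))$ & $(6\eps,5e^{5\eps}\delta)$\\ \hline
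Samples & $O(e^{4\eps}n+e^{2\eps}\log(1/\beta))$ & at most $31e^{2\eps}n$\\ \hline
Statistical distance & $n\delta+\beta$ & $e^{-\eps}n\delta$\\ \hline
Simulators analyzed & three, plus an unbounded variant & one\\ \hline
Tail bound & sums of geometric variables & none\\ \hline
Imported lemma & approximate to pure privacy & none\\ \hline
\end{tabular}
\caption{Stated guarantees and ingredients of the two transformations.}
\label{tab:compare}
\end{table}

Re-sampling a user's datum from its posterior by private rejection sampling is due to Joseph, Mao, Neel, and Roth \cite{JMNR19}. Splitting off a data-independent part of a randomizer is the privacy blanket idea of Balle, Bell, Gasc\'on, and Nissim \cite{BBGN19}. Truncating likelihood ratios against a fixed input is familiar from Bun, Nelson, and Stemmer \cite{BNS18}. Awan and Rao \cite{AR21} study what the running time of a rejection sampler leaks, and design samplers with data-independent running time for targets whose unnormalized density can be evaluated. Our delay resembles the classical device of delaying a renewal process to make it stationary. We have not seen it used to re-sample exactly from an unknown distribution.

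\section{Preliminaries}

We write $t_+=\max(t,0)$, and $\SD(P,Q)=\sum_y(P(y)-Q(y))_+$ for statistical distance. The notation $P\approx_{\eps,\delta}Q$ means that $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for every event $E$. Applying the same randomized map to both sides, called \emph{post-processing}, preserves this relation and does not increase $\SD$. Two input vectors are \emph{neighbors} if they differ in one position. As in \cite{CY22}, messages are discrete and computation is unrestricted. The definitions below are the ones used there.

\subsection{Non-interactive Multi-Server Protocols}

A protocol $\Pi$ has $n$ users and $k\ge2$ servers. User $i$ applies a randomizer $R_i$ to its input $x_i$ and obtains one message for each server. The servers then act once each, in the order $1,\dots,k$. Server $j$ applies an algorithm $A_j$ to the messages it has received and may send messages to later servers. Server $k$ produces the output $\Pi(\vec x)$. All parties use independent coins.

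An attack corrupts a set of users and a set of servers, all of whom still follow the protocol. Its \emph{view} consists of the output, the inputs of the corrupt users, and every message with a corrupt sender or recipient.

\begin{defn}[Multi-Server Differential Privacy]
$\Pi$ is $(\eps,\delta)$-private against $c$ servers if, for every attack on at most $c$ servers and any set of users, the views on neighbors that differ at an honest user satisfy $\approx_{\eps,\delta}$.
\end{defn}

\subsection{Online Algorithms}

An online algorithm reads a stream $x_1,\dots,x_m$. At time $t$, one atomic randomized update computes the state $S_t$ from $(t,S_{t-1},x_t)$. The output is a randomized function of $S_m$.

\begin{defn}[Internal Privacy \cite{Cheu21}]
An online algorithm is $(\eps,\delta)$-internally private if, for each time $t$, the laws of $S_t$ on any two neighboring streams satisfy $\approx_{\eps,\delta}$.
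\end{defn}

If the streams differ at position $h$, \emph{it suffices to check $t=h$}. Earlier states have the same law on both streams, and later states are post-processings of $S_h$.

\section{From Multi-Server Protocols to Online Algorithms}

\begin{thm}\label{thm:main}
Let $\Pi$ be a $k$-server protocol for $n$ users that is $(\eps,\delta)$-private against $\lceil k/2\rceil$ servers. There is a $(6\eps,5e^{5\eps}\delta)$-internally private online algorithm $A_\Pi$ on $m=(\lceil 28e^{2\eps}\rceil+2)\,n$ inputs such that, for every distribution $\bD$,
\[
\SD\bigl(\Pi(\bD^n),A_\Pi(\bD^m)\bigr)\le e^{-\eps}n\delta .
\]
\end{thm}

There is no restriction on $\eps,\delta\ge0$, so this implies the main theorem of \cite{CY22}, whose parameters appear in Table \ref{tab:compare}, for every $\beta\in(0,1)$. We first record what privacy says about a single user. We then prove the theorem for $k=2$, and finally reduce larger $k$ to that case. Throughout, $\lambda=e^\eps$.

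\subsection{Properties of Local Randomizers}

Let $k=2$. We write $(y_i,w_i)\sim R_i(x_i)$ for the messages of user $i$ and $z\sim A_1(y_1,\dots,y_n)$ for the message between the servers. The output is $A_2(z,w_1,\dots,w_n)$.

Fix a user $i$, whose index we suppress in the following notation. On input $x$, let $p_x(y)$ be the law of $y_i$, and let $W_x(w\mid y)$ be the law of $w_i$ given $y_i=y$. If $p_x(y)=0$, choose the latter arbitrarily.

Fix also the inputs of the other users, and put $v=((y_j)_{j\ne i},z)$. Let $V(v\mid y)$ be the law of $v$ when $y_i$ is set to $y$ and everyone else follows $\Pi$. Given a set $F$ of pairs $(v,w)$, define for summable $g\ge0$
\[
\mu_x(g)=\sum_y g(y)\sum_{(v,w)\in F}V(v\mid y)\,W_x(w\mid y).
\]
The inner sum lies in $[0,1]$. Hence $\mu_x$ is linear and monotone, and $\mu_x(g)\le\mu_x(g')+\sum_y(g(y)-g'(y))_+$.

\begin{clm}\label{clm:views}
For all inputs $x,x'$ and every $F$,
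\[
\text{\rm(a)}\quad \sum_y\bigl(p_x(y)-\lambda p_{x'}(y)\bigr)_+\le\delta,
\qquad\qquad
\text{\rm(b)}\quad \mu_x(p_x)\le\lambda\,\mu_{x'}(p_{x'})+\delta .
\]
\end{clm}

\begin{proof}
For (a), corrupt server 1. The view contains $y_i$, and we apply privacy to the event $p_x(y_i)>\lambda p_{x'}(y_i)$. For (b), corrupt server 2 and all users except $i$. The view contains $(v,w_i)$, and $\mu_x(p_x)$ is the probability that this pair lies in $F$ when $x_i=x$.
\end{proof}

Let $q=p_{x_*}$ for an arbitrary fixed input $x_*$, and let $\tp_x(y)$ be the point of the interval $[q(y)/\lambda,\lambda q(y)]$ nearest to $p_x(y)$. We do not renormalize. Claim \ref{clm:views}(a), applied to $(x,x_*)$ and to $(x_*,x)$, gives
\begin{equation}\label{eq:clip}
\sum_y\bigl(p_x(y)-\tp_x(y)\bigr)_+\le\delta,
\qquad
\sum_y\bigl(\tp_x(y)-p_x(y)\bigr)_+\le\delta/\lambda .
\end{equation}
Set $L=\lceil28\lambda^2\rceil$ and $b=q/(14\lambda)$. Since $14b\le\tp_x\le14\lambda^2b$, we can write
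\begin{equation}\label{eq:split}
\tp_x(y)=b(y)\bigl(2+Lf_x(y)\bigr),
\qquad
f_-:=\frac{12}{L}\ \le\ f_x(y)\ \le\ f_+:=\frac{14\lambda^2-2}{L}\ \le\ \frac12 ,
\end{equation}
taking $f_x(y)=f_-$ where $q(y)=0$. By Bernoulli's inequality,
\begin{equation}\label{eq:K}
K:=f_+/f_-=1+\tfrac76(\lambda^2-1)\le\lambda^{7/3}.
\end{equation}

\subsection{The Two-server Case}

\subsubsection{Step One: Rejection Sampling with a Delay}

The state of $A_\Pi$ consists of one register per user and, from time $n$ on, the message $z$. Nothing else survives an update. When working on register $i$, the algorithm uses the functions $p,\tp,f,W$ of user $i$.

\begin{alg}[The simulator $A_\Pi$]\leavevmode

\noindent\emph{First phase.} For $i=1,\dots,n$, read an input $x$ and draw $y_i\sim p_x$.
\begin{itemize}
\item With probability $(1-\tp_x(y_i)/p_x(y_i))_+$, draw $w_i\sim W_x(\cdot\mid y_i)$, store $(y_i,w_i)$ in register $i$, and mark it \emph{closed}.
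\item Otherwise, draw a delay $s_i\in\{0,1,\dots,L+1\}$ with probabilities proportional to
\[
1,\ \underbrace{f_x(y_i),\ \dots,\ f_x(y_i)}_{L},\ 1,
\]
store $(y_i,s_i)$ in register $i$, and mark it \emph{open}.
\end{itemize}
At the end of the $n$-th update, store $z\sim A_1(y_1,\dots,y_n)$.

\medskip
\noindent\emph{Second phase.} For $i=1,\dots,n$ and, for each $i$, for $\ell=1,\dots,L+1$, read an input $x$. Ignore it if register $i$ is closed. If the register is open:
\begin{itemize}
\item When $\ell\le L$, \emph{accept} $x$ with probability $f_x(y_i)$ if $s_i<\ell$, and ignore $x$ if $s_i\ge\ell$. When $\ell=L+1$, always accept $x$.
\item Upon acceptance, draw $w_i\sim W_x(\cdot\mid y_i)$, overwrite $(y_i,s_i)$ with $w_i$, and close the register.
\end{itemize}
\emph{Output} $A_2(z,w_1,\dots,w_n)$.
\end{alg}

A closed start stores both messages and may expose the input. By \eqref{eq:clip} it has probability at most $\delta$, which we can afford.

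\subsubsection{Step Two: The Recurrence}

Fix a stream and a register $i$. The register reads $L+2$ predetermined positions of the stream. Call their values $u_0$ (first phase) and $u_1,\dots,u_{L+1}$ (second phase). Let $\sP$ be the law of the execution. Under $\sP$, the register starts closed with message $y$ with probability $(p_{u_0}(y)-\tp_{u_0}(y))_+$, and starts open with message $y$ with probability $\min(p_{u_0}(y),\tp_{u_0}(y))$.

Define a finite measure $\tP$ on executions by deleting the closed starts of register $i$ and raising this minimum to $\tp_{u_0}(y)$. The other registers, the rule for the delay, and all later transitions are unchanged. By \eqref{eq:clip}, we have deleted mass at most $\delta$ and added mass at most $\delta/\lambda$. So every event $E$ satisfies
\begin{equation}\label{eq:ideal}
\sP(E)\le\tP(E)+\delta,\qquad \tP(E)\le\sP(E)+\delta/\lambda .
\end{equation}
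By \eqref{eq:split}, the $\tP$-mass of starting at $(y,s)$ is $b(y)$ for $s\in\{0,L+1\}$, and $b(y)f_{u_0}(y)$ for every other $s$.

Define functions $a_1,\dots,a_{L+1}$ of $y$ by
\begin{equation}\label{eq:rec}
\boxed{\,a_1=1,\qquad a_{\ell+1}=(1-f_{u_\ell})\,a_\ell+f_{u_0}.\,}
\end{equation}
Note that $a_\ell$ involves only $u_0,\dots,u_{\ell-1}$. Just before trial $\ell$, the $\tP$-mass of being open with $y_i=y$ and $s_i<\ell$ is $b(y)a_\ell(y)$. This holds by induction: trial $\ell\le L$ removes a fraction $f_{u_\ell}(y)$ of that mass, and then the mass with $s_i=\ell$ joins it. The last trial also collects the mass with $s_i=L+1$. Hence, with $y_i$ denoting the first-phase message even after its erasure,
\begin{equation}\label{eq:accept}
c_\ell(y):=\tP[\,y_i=y,\ \text{acceptance at trial }\ell\,]=
\begin{cases}
b(y)\,a_\ell(y)\,f_{u_\ell}(y), & \ell\le L,\\
b(y)\,\bigl(1+a_{L+1}(y)\bigr), & \ell=L+1.
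\end{cases}
\end{equation}

\begin{clm}\label{clm:rec}
For every stream, $1/K\le a_\ell(y)\le K$. If $u_0,\dots,u_{L+1}$ are i.i.d., then $\E\,a_\ell(y)=1$.
\end{clm}

\begin{proof}
Both statements hold for $\ell=1$. By \eqref{eq:rec}, $a_{\ell+1}$ is a convex combination of $a_\ell$ and $f_{u_0}/f_{u_\ell}\in[1/K,K]$, which preserves the first. For the second, $a_\ell$ is independent of $u_\ell$, so $\E a_\ell=1$ implies $\E a_{\ell+1}=1-\E f_{u_\ell}+\E f_{u_0}=1$.
\end{proof}

\subsubsection{Step Three: Matching the Output Distribution}

\begin{clm}\label{clm:accuracy}
$\SD(\Pi(\bD^n),A_\Pi(\bD^m))\le n\delta/\lambda$.
\end{clm}

\begin{proof}
Average over a stream drawn from $\bD^m$. Since $a_\ell$ has mean $1$ and is independent of $u_\ell$, equations \eqref{eq:accept} and \eqref{eq:split} give
\begin{align*}
\E\,\tP[y_i=y,\,w_i=w]
&=\sum_{\ell=1}^{L+1}\E\bigl[c_\ell(y)\,W_{u_\ell}(w\mid y)\bigr]\\
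&=\E_{x\sim\bD}\bigl[b(y)(Lf_x(y)+2)\,W_x(w\mid y)\bigr]
=\E_{x\sim\bD}\bigl[\tp_x(y)\,W_x(w\mid y)\bigr].
\end{align*}
Open starts contribute at most this much to the true probability of $(y,w)$. Closed starts contribute $\E_x[(p_x(y)-\tp_x(y))_+W_x(w\mid y)]$. As $\tp+(p-\tp)_+=p+(\tp-p)_+$, we obtain
\[
\E\,\sP[y_i=y,\,w_i=w]\le\E_x\bigl[p_x(y)W_x(w\mid y)\bigr]+\E_x\bigl[(\tp_x(y)-p_x(y))_+W_x(w\mid y)\bigr].
\]
The first term is the probability that user $i$ sends $(y,w)$ in $\Pi(\bD^n)$. The second sums over $(y,w)$ to at most $\delta/\lambda$, by \eqref{eq:clip}. So the simulated pair $(y_i,w_i)$ is within distance $\delta/\lambda$ of the real one.

Different registers use disjoint inputs and coins, so the $n$ pairs are independent, as they are in $\Pi$. The joint laws are therefore within $n\delta/\lambda$. Both outputs are the same post-processing of these pairs, because no register looks at $z$.
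\end{proof}

\subsubsection{Proving Internal Privacy}

\begin{clm}\label{clm:privacy}
$A_\Pi$ is $(6\eps,5\lambda^5\delta)$-internally private.
\end{clm}

\begin{proof}
Take two streams that differ only in input $u_\ell$ of register $i$, which is $x$ in the first and $x'$ in the second. Primes will refer to the second stream. We need only consider the state just after this input is read.

Let $T$ be the content of register $i$ at that time, together with $v=((y_j)_{j\ne i},z)$ if $\ell\ge1$. The state is the same post-processing of $T$ on both streams. Indeed, for $\ell=0$ the earlier registers are independent of $T$, and $z$, if present, is computed from the registers. For $\ell\ge1$, each register $j\ne i$ can be generated from $y_j$, its own inputs, and fresh coins. We will show that, for every set $E$,
\begin{equation}\label{eq:goal}
\tP[T\in E]\le\lambda^6\,\tP'[T\in E]+3\lambda^4\delta .
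\end{equation}
By \eqref{eq:ideal}, this gives $\sP[T\in E]\le\lambda^6\sP'[T\in E]+(\lambda^5+3\lambda^4+1)\delta$, and the claim follows by symmetry.

If $\ell=0$, the mass of each $(y,s)$ is $b(y)$ or $b(y)f_x(y)$. It changes by a factor of at most $K\le\lambda^6$, so \eqref{eq:goal} holds. If $\ell\ge1$, we split both sides of \eqref{eq:goal} into three parts.

\medskip\noindent
\emph{The register closed before trial $\ell$.} This part is the same on both streams.

\medskip\noindent
\emph{The register is still open.} The trial has multiplied the mass of each $(v,y,s)$ by $1$ if $s\ge\ell$, and by $1-f_x(y)$ otherwise. The two streams thus differ by a factor of at most $(1-f_-)/(1-f_+)$. This is at most $f_+/f_-=K$, because $t(1-t)$ increases on $[0,1/2]$.

\medskip\noindent
\emph{The register accepts at trial $\ell$.} Now $T=(v,w_i)$; let $F$ be the set of such pairs in $E$. The messages $y_j$ with $j\ne i$ were drawn exactly as in $\Pi$ on the first-phase inputs, and register $i$ never looks at $v$. So, given $y_i=y$ and this acceptance, $v$ and $w_i$ are independent with laws $V(\cdot\mid y)$ and $W_x(\cdot\mid y)$. The masses to compare are therefore $\mu_x(c_\ell)$ and $\mu_{x'}(c'_\ell)$.

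By \eqref{eq:split} and \eqref{eq:accept}, $c_\ell$ equals $\tp_x$ times the factor
\[
\frac{a_\ell f_x}{2+Lf_x}\in\Bigl[\frac{f_-}{14K},\ \frac{Kf_+}{14\lambda^2}\Bigr]\quad(\ell\le L),
\qquad
\frac{1+a_{L+1}}{2+Lf_x}\in\Bigl[\frac{1+1/K}{14\lambda^2},\ \frac{1+K}{14}\Bigr]\quad(\ell=L+1).
\]
Here we used Claim \ref{clm:rec} and the fact that $t/(2+Lt)$ is increasing. Call the relevant interval $[\phi_-,\phi_+]$; it is the same for both streams. The ratio $\phi_+/\phi_-$ is $K^3/\lambda^2$ or $K\lambda^2$, so it is at most $\lambda^5$ by \eqref{eq:K}. Also $\phi_+\le K\le\lambda^3$. Applying \eqref{eq:clip}, then Claim \ref{clm:views}(b), then \eqref{eq:clip} again,
\[
\mu_x(\tp_x)\le\mu_x(p_x)+\delta\le\lambda\mu_{x'}(p_{x'})+2\delta\le\lambda\mu_{x'}(\tp_{x'})+3\lambda\delta .
\]
Since $c_\ell\le\phi_+\tp_x$ and $\tp_{x'}\le c'_\ell/\phi_-$, we conclude that $\mu_x(c_\ell)\le\lambda^6\mu_{x'}(c'_\ell)+3\lambda^4\delta$.

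\medskip\noindent
Adding the three parts proves \eqref{eq:goal}.
\end{proof}

The algorithm reads $(L+2)n$ inputs, so Claims \ref{clm:accuracy} and \ref{clm:privacy} prove Theorem \ref{thm:main} for $k=2$.

\subsection{The Multi-server Case}

This step is the same as in \cite{CY22}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Merge servers $1,\dots,\lceil k/2\rceil$ into one server and the remaining ones into another. Let $y_i$ and $w_i$ collect the messages of user $i$ to the two groups, and let $z$ collect the messages from the first group to the second. No message travels the other way, so this is a two-server protocol with the same output as $\Pi$. The view obtained by corrupting a merged server is contained in the view obtained in $\Pi$ by corrupting its group and the same users. Each group has at most $\lceil k/2\rceil$ members. The merged protocol is therefore $(\eps,\delta)$-private against one server, and the two-server case applies.
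\end{proof}

\section{Lower Bounds for Multi-Server Protocols}

Cheu and Yan derive lower bounds for parity learning, feature selection, simple hypothesis testing, and uniformity testing. Those deductions use only the statement of the transformation, so Theorem \ref{thm:main} can be substituted in each. We illustrate with feature selection under pure privacy, where the success probability is now preserved exactly.

In \emph{$(\alpha,d)$-selection}, with $0<\alpha<1/2$ and $d\ge2$, an algorithm receives i.i.d.\ samples from an arbitrary distribution on $\{0,1\}^d$. With probability at least $99/100$, it must name a coordinate whose mean is within $\alpha$ of the largest. For $\eps=O(1)$, an $(\eps,0)$-internally private algorithm for this task needs $\Omega(\sqrt d/\alpha\eps)$ samples. This bound is due to Cheu and Ullman \cite{CU21}, and is stated for internal privacy in \cite{Cheu21}.

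\begin{cor}[\cite{CY22}]
Let $\eps=O(1)$. A $k$-server protocol for $(\alpha,d)$-selection that is $(\eps,0)$-private against $\lceil k/2\rceil$ servers needs $n=\Omega(\sqrt d/\alpha\eps)$ users.
\end{cor}

\begin{proof}
$A_\Pi$ is $(6\eps,0)$-internally private, reads $O(n)$ samples, and has the same output law as the protocol.
\end{proof}

\appendix

\section{A Two-Server Protocol on Which Rejections Leak}
\label{apdx:example}

This example is not used in the proof. It explains why we changed the simulator and did not merely shorten its analysis.

Take $n=1$, $\eps=\ln2$, and $\delta=0$. On input $x\in\{0,1\}$, the user draws a bit $w$ that equals $1$ with probability $1/3$. It sends $y=x\oplus w$ to server 1 and $w$ to server 2, and both servers output constants. The bit $y$ is a randomized response and $w$ is independent of $x$, so the protocol is $(\eps,0)$-private against one server.

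The simulator $M_3$ in the arXiv version of \cite{CY22} draws $y$ from its first input. It accepts a later input $x$ with probability $p_x(y)/(2\max_u p_u(y))$, which here is $1/2$ if $x=y$ and $1/4$ otherwise. It then stores $w=x\oplus y$ and erases $y$. Its state, as described in its privacy proof, also retains the accept/reject bits.

Consider a stream that begins with a $1$, then $N$ zeros, then $x$. Let $E$ be the event that the zeros are rejected, $x$ is accepted, and $w=1$. This event forces $y=1-x$, so
\[
\Pr[E]=\tfrac23\bigl(\tfrac34\bigr)^N\tfrac14\quad\text{if }x=0,
\qquad\qquad
\Pr[E]=\tfrac13\bigl(\tfrac12\bigr)^N\tfrac14\quad\text{if }x=1 .
\]
The ratio is $2(3/2)^N$, which exceeds $e^{7\eps}=128$ once $N\ge11$. Streams of this length occur when $\beta$ is small, so that state is not $7\eps$-private.

The cause is that a long run of rejections nearly determines $y$, after which $w$ reveals $x$. In our simulator, delayed mass joins after every trial and the delay is erased on acceptance. The bound $1/K\le a_\ell\le K$ of Claim \ref{clm:rec} says that the bias on $y$ then cannot build up.

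\end{document}
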